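# Minimax Shortcut Removal Using Auxiliary Labels: Beyond Undersampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary labels divide training data into groups, and the available guarantees for removing a shortcut are governed by the smallest group. We determine the best possible guarantee in the causal model of Makar et al. (2022), for labels and auxiliary labels with any finite number of values. For a $\beta$-smooth target on $[0,1]^D$, the minimax excess risk under the worst shift is of order

$$n_1^{-2\beta/(2\beta+D)}+n_2^{-1/2}+n^{-\beta/(D-\beta)}.$$

Here $n_1$ is the size of the smallest group, $n$ is the total sample size, and $n_2$ is an intermediate group size given by a combinatorial rule. The last term is present only for $\beta<D/4$, where we assume that the auxiliary values are comparably frequent. The rate is tight up to constants, apart from a squared logarithm at $\beta=D/4$.

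Undersampling, followed by any learner, is therefore polynomially suboptimal both for $\beta>D/2$ and for $\beta<D/4$. For $d$-dimensional logistic models with one rare group, $O(d/\varepsilon)$ examples of that group give $\varepsilon$-invariance, although measuring its risk takes order $\varepsilon^{-2}$ examples. This saving is impossible without the causal assumption.

## 1 INTRODUCTION

A classifier that relies on a shortcut, such as the background of an image, can fail when the association between the shortcut and the label changes. Makar et al. (2022) address this with an auxiliary label $V$ that records the shortcut during training. They reweight the data so that $V$ is independent of the label $Y$, and they penalize dependence between the learned representation and $V$. They argue that the causal graph in Figure 1 makes learning more efficient as well as more robust.

$$Y\longrightarrow X^*\longrightarrow X\longleftarrow V,\qquad Y\longleftrightarrow V$$

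*Figure 1: The graph of Makar et al. (2022). The double arrow denotes confounding, and $X^*$ is an unknown function of $X$.*

Their efficiency analysis compares upper bounds, and those bounds grow with the importance weights of the rare groups. Later work suggests that little can be done about this. Discarding data until the groups are equally large is competitive in practice (Idrissi et al., 2022). It is also minimax optimal for the balanced test risk in certain nonparametric models (Chatterji et al., 2022).

Here we ask what the graph is worth when the goal is low risk under every shift. The problem turns out to have three parts, each governed by a different sample size. Fitting the target requires every group, but only at a fast rate. Equalizing risks costs a square-root rate, but the graph lets us omit certain rare groups. Finding a way to adjust those risks without observing $V$ at test time is the hardest part in high dimensions, and majority examples suffice for it.

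Our contributions are as follows. (1) We characterize which groups can be omitted from an invariance penalty. (2) We prove an oracle inequality for the resulting estimator, for any bounded loss and any model class. (3) We establish matching upper and lower bounds for smooth and for logistic targets. (4) We show that the gains require both the graph and a use of $V$ that goes beyond balancing.

## 2 PRELIMINARIES

**Setup.** Let $Y\in\{1,\dots,L\}$ and $V\in\{1,\dots,J\}$, with $L,J\ge2$. A *group* is a pair $(y,v)$, and $P_{yv}$ is the law of $X$ in that group. We picture the groups as a table with rows $y$ and columns $v$. The learner receives $n_{yv}\ge1$ independent draws from each $P_{yv}$ and outputs a predictor that uses $X$ alone. Put

$$n_1=\min_{y,v}n_{yv},\qquad n_3=\min_v\sum_y n_{yv},\qquad n=\sum_{y,v}n_{yv}.$$

The test distribution of $Y$ is a known vector $p$ with positive entries. We write $Pg=\int g\,dP$, and $|\cdot|$ is the Euclidean norm. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $L,J,p$, the loss bound and the fixed model parameters. They never depend on the group sizes or on the dimension $d$.

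**Assumptions.** We assume Figure 1. That is, there is a function $X^*$ of $X$ such that $X^*\perp V\mid Y$ and $X\perp Y\mid(X^*,V)$.

### 2.1 Risk Invariance and Regret

The target family $\mathcal P$ consists of the laws $p_y\,P_t(v\mid y)\,P_{yv}(dx)$, with $P_t(v\mid y)$ arbitrary. For a loss $\ell$, let $R_{yv}(f)=P_{yv}\ell(f(\cdot),y)$. Define

$$\mathrm{Reg}(f)=\sup_{P_t\in\mathcal P}R_{P_t}(f)-\inf_g\sup_{P_t\in\mathcal P}R_{P_t}(g),\qquad S(f)=\max_{y,v,v'}p_y|R_{yv}(f)-R_{yv'}(f)|.$$

A predictor is risk invariant exactly when $S(f)=0$. Unless stated otherwise, $f(x)$ is a probability vector and $\ell(f(x),y)=-\log f_y(x)$.

The *minimax regret* $\varepsilon^*$ of a model is the infimum of those $\varepsilon$ for which some learner has $\mathrm{Reg}\le\varepsilon$ with probability at least $3/4$ on every instance. Learners may be randomized and may output any predictor.

### 2.2 The Unconfounded Distribution

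Let $P^\circ\in\mathcal P$ make $V$ uniform and independent of $Y$, and let $Q_v=\sum_yp_yP_{yv}$.

**Proposition 1.** *The graph holds if and only if there is a map $\eta$ from inputs to probability vectors such that*

- *(G1) $p_yP_{yv}(dx)=\eta_y(x)Q_v(dx)$ for all $y,v$;*
- *(G2) the law of $\eta(X)$ under $Q_v$ is the same for all $v$.*

Proofs are deferred to the appendix.

Let $f^*(x)$ be a fixed Bayes action evaluated at $\eta(x)$, so that $f^*=\eta$ for log loss. It is risk invariant and optimal under $P^\circ$, hence it attains the infimum in $\mathrm{Reg}$. This is the argument of Makar et al. (2022, Proposition 1). The excess risks within a column and under $P^\circ$ are

$$K_v(f)=\sum_yp_y\big(R_{yv}(f)-R_{yv}(f^*)\big)\ge0,\qquad K(f)=\frac1J\sum_vK_v(f).$$

## 3 APPROACH

**Omitting scarce groups.** By (G2), all columns have the same Bayes risk. A predictor with small $K$ therefore has nearly the same total risk in every column. One unknown entry of a column can then be recovered by subtraction. The following sets obstruct this argument.

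**Definition 1.** A *blocking set* consists of either (a) two groups in the same column, or (b) one group from every column, not all in the same row. Let

$$n_2=\min_{\mathcal B\text{ blocking}}\ \max_{(y,v)\in\mathcal B}n_{yv}.$$

A group is *scarce* if $n_{yv}<n_2$.

We always have $n_1\le n_2\le n_3$. For binary $Y$ and $V$, $n_2=\max_y\min_v n_{yv}$.

**Method.** Let $\hat R_{yv}$ denote empirical group risks. Given a class $\mathcal F$, we compute

$$\hat f\in\arg\min_{f\in\mathcal F}\ \frac1J\sum_{y,v}p_y\hat R_{yv}(f)+\max_{(y,v),(y,v')\text{ not scarce}}p_y\big|\hat R_{yv}(f)-\hat R_{yv'}(f)\big|.\tag{1}$$

Scarce groups enter the loss and are left out of the penalty.

**Features from majority examples.** For smooth targets, the usual approximating class is too coarse. Detail of amplitude $r$ that it misses costs only $r^2$ in $K$, but can cost $r$ in regret if it is aligned with $V$.

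We enlarge the class with logarithmically many features: kernel mean embeddings of the $Q_v$ at several resolutions. They are estimated from the largest group $(y,v)$ of each column, using weights $p_y/\tilde f_y(X)$ from a pilot predictor $\tilde f$. These weights stay bounded however rare the other groups are. Appendix E gives the construction.

## 4 THEORY

### 4.1 Bounding the structural risk gap

Let $S^\circ(f)$ be the population version of the penalty in (1), and let $G(f)=\max_{y,v,v'}|Q_vf_y-Q_{v'}f_y|$.

**Proposition 2.** *For any loss and any predictor with finite risks,*

$$\max(K,S)\le\mathrm{Reg}\le K+LS,\qquad S^\circ\le S\le2JK+2LS^\circ.$$

*Thus $\mathrm{Reg}\asymp K+S^\circ$. For log loss we also have $|S-G|\le JK$, so $\mathrm{Reg}\asymp K+G$.*

Omitting the scarce groups costs $K$ rather than $\sqrt K$. The last statement also justifies a marginal invariance penalty without the assumption, made by Makar et al., that $Y$ is a function of the representation.

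### 4.2 Bounding the learning gap

**Definition 2.** Let $\mathcal F(e)=\{f\in\mathcal F:K(f)\le e\}$. A number $\rho>0$ is a *localized rate* for $\mathcal F$ at sample size $m$ if, for every group and every $e\ge\rho$,

$$\mathbb E\sup_{f,f'\in\mathcal F(e)}\big|(\hat R_{yv}-R_{yv})(f)-(\hat R_{yv}-R_{yv})(f')\big|\le\sqrt{e\rho}$$

when $\hat R_{yv}$ uses $m$ draws.

This is the usual quantity behind fast rates without distribution shift (Bartlett et al., 2005; Koltchinskii, 2006).

**Proposition 3.** *Suppose the loss is bounded on $\mathcal F$, and let $\rho$ be a localized rate at sample size $n_1$. With any fixed confidence, on which the constant depends,*

$$\mathrm{Reg}(\hat f)\lesssim\inf_{f\in\mathcal F}\mathrm{Reg}(f)+\rho+n_2^{-1/2}.$$

*The minimizer $\tilde f$ of (1) without its penalty satisfies $K(\tilde f)\lesssim\inf_{\mathcal F}K+\rho$.*

For example, take binary labels, zero-one loss, and a class of VC dimension $d$ containing $f^*$. Assume the margin condition $Q_v(|\eta_1-\frac12|\le t)\lesssim t^\alpha$ for some $\alpha>0$. Then the regret and the equalized-odds violation are both at most of order

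$$\big(d\log(2n_1)/n_1\big)^{(1+\alpha)/(2+\alpha)}+n_2^{-1/2}.\tag{2}$$

The exponent of the smallest group exceeds $1/2$.

### 4.3 Minimax rates

In the *smooth model*, $X\in[0,1]^D$ with $D\ge\max(2,L-1)$. Each $\eta_y-p_y$ has Hölder $C^\beta$ norm at most one, and $\eta_y\ge p_y/2$. Each $Q_v$ has a density bounded by a fixed $B\ge(32J)^D$. These densities need not be smooth. Write $q=D/\beta$, and set

$$\tau(k)=\begin{cases}0,&q<4,\\ k^{-1/3}\log^2k,&q=4,\\ k^{-1/(q-1)},&q>4.\end{cases}$$

**Proposition 4 (main result).** *In the smooth model, for every table of group sizes,*

$$n_1^{-2/(2+q)}+n_2^{-1/2}+\mathbf 1\{q>4\}\,\tau(n)\ \lesssim\ \varepsilon^*\ \lesssim\ n_1^{-2/(2+q)}+n_2^{-1/2}+\tau(n_3).$$

*The bounds match for all tables when $q<4$, and for all tables with $n_3\asymp n$ when $q>4$.*

The third term has a simple explanation. Detail of amplitude $r$ can occupy $M\asymp r^{-q}$ cells. A learner that has seen $n\ll M$ of them can cancel a gap of size $r$ by overcorrecting those cells by $rM/n$. This costs $r^2M/n$ in average risk, which exceeds the gap itself once $r<n^{-1/(q-1)}$.

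The *logistic model* is the class analyzed by Makar et al. Here $L=2$, $p$ is uniform, $X$ lies in the unit ball of $\mathbb R^d$, and $\eta_1(x)=\sigma(w^\top x)$ with $|w|\le A$, where $\sigma$ is the sigmoid.

**Proposition 5.** *In the logistic model with $d\ge10$, for every table of group sizes,*

$$\varepsilon^*\asymp\min\big(d/n_1,\ n_1^{-1/2}\big)+n_2^{-1/2}.$$

### 4.4 What the gains depend on

**Why is the graph important?** A correctly specified model for $\eta$ does not suffice.

**Proposition 6.** *Remove (G2) from either model. There are a constant $c>0$ and two instances, each admitting a predictor with $S=0$ and $K\lesssim n_1^{-1/2}$, such that no learner attains $K\le c$ and $S\le cn_1^{-1/2}$ with probability $3/4$ on both.*

**Why is balancing not enough?** Ideal undersampling produces independent draws from $P^\circ$. Ignoring $V$ after that step has a further cost.

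**Proposition 7.** *In the smooth model, the minimax regret of learners that see only $m$ independent pairs $(X,Y)$ from $P^\circ$ is at least of order $m^{-1/2}+m^{-1/(1+q)}$.*

## 5 EXAMPLES

Let $Y$ and $V$ be binary, and suppose the common groups are arbitrarily large. Either a single group is rare, or two groups with different labels and different backgrounds are rare, as in Waterbirds (Sagawa et al., 2020). Undersampling replaces the table by one whose entries all equal $n_1$, so Propositions 4 and 5 give its rate too.

| Model | One rare group | Two rare groups | Undersampling, then any learner |
|---|---|---|---|
| Logistic, $\varepsilon\le1/d$ | $d/\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Smooth, $q<2$ | $\varepsilon^{-1-q/2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Smooth, $2\le q<4$ | $\varepsilon^{-1-q/2}$ | $\varepsilon^{-1-q/2}$ | $\varepsilon^{-1-q/2}$ |
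| Smooth, $q>4$ | $\varepsilon^{-1-q/2}$ | $\varepsilon^{-1-q/2}$ | $\varepsilon^{1-q}$ |

*Table 1: Examples per rare group that are necessary and sufficient for regret $\varepsilon$, up to constants.*

With one rare group, undersampling nearly squares the requirement both as $q\to0$ and as $q\to\infty$. If it is followed by a learner that ignores $V$, it needs at least $\varepsilon^{-1-q}$ examples, which is suboptimal for every $q$.

## 6 CONNECTIONS TO EXISTING WORK

**Causally motivated invariance.** The graph, the target family and the reduction to $P^\circ$ come from Makar et al. (2022). Veitch et al. (2021), Puli et al. (2022), Makar and D'Amour (2022) and Schrouff et al. (2024) study which independence constraints and balancing schemes are correct in the population. Penalizing differences between risks is the idea of Krueger et al. (2021). Our addition is the rule for which differences to penalize, together with its optimality.

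**Undersampling.** The closest minimax result is that of Chatterji et al. (2022), for Lipschitz distributions on an interval. They measure excess risk on one balanced test distribution, and our first term is of that kind. The other two terms arise from the worst case over $\mathcal P$. Our conclusion therefore differs from theirs without contradicting it.

**Fairness.** Woodworth et al. (2017) obtain equalized-odds violation of order $n_1^{-1/2}$, the rate at which a violation can be detected. Under the graph and a margin condition, (2) is faster when $n_2\gg n_1$. Ma et al. (2026) prove a square-root lower bound for equal opportunity with fixed group proportions. Hou and Zhang (2024) give minimax rates for group-blind fair classification, using local polynomial estimates of the attribute's conditional probability. Our model does not allow that probability to be estimated uniformly. Distinct roles for two sample sizes also occur in Neyman–Pearson classification (Tong, 2013).

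**Statistical tools.** Condition (G2) says that the columns are equivalent experiments in the sense of Blackwell (1953). Adjusting a fit along estimated directions resembles targeted learning (van der Laan and Rubin, 2006). Our lower bounds build on the methods of Le Cam and Assouad (see Tsybakov, 2009). Proposition 7 is related to the bias–variance bounds of Derumigny and Schmidt-Hieber (2023).

## 7 DISCUSSION

The efficiency claim of Makar et al. holds in a minimax sense: their graph can improve the exponent at which a rare group limits invariance. Blocking sets determine when this happens. For rough targets, majority examples give a second improvement, even in the Waterbirds pattern.

**Limitations.** For $q>4$, our bounds do not match if an entire auxiliary value is rare. At $q=4$ they can differ by a squared logarithm. The smoothness is assumed known, and we do not track constants in $L$, $J$ or $D$. Objective (1) can be nonconvex. We make no computational claim and report no experiments.

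# Appendix

## A SOCIETAL IMPACT

Our guarantee for a scarce group is inferred from the graph rather than measured. By Proposition 6, a violation of the graph too small to detect reliably can remove the faster rate. The results are not a reason to collect or audit fewer examples from such a group.

## B PROOFS FOR SECTION 2

**Proof of Proposition 1.** Under the graph and $P^\circ$, $V$ is independent of $(Y,X^*)$. Since $X^*$ is a function of $X$,

$$P^\circ(y\mid X,V)=P^\circ(y\mid X^*,V)=P^\circ(y\mid X^*)=:\eta_y(X).$$

This is (G1), and $X^*\perp V$ gives (G2).

Conversely, put $X^*=\eta(X)$. Under $P^\circ$, (G1) gives $Y\perp(X,V)\mid X^*$, and (G2) gives $X^*\perp V$. Hence $V\perp(Y,X^*)$ and $X\perp Y\mid(X^*,V)$. The two conditions of the graph follow, and they depend only on the laws $P_{yv}$. ∎

## C PROOFS FOR SECTION 4.1

**Proof of Proposition 2.** Let $E_{yv}=p_y(R_{yv}(f)-R_{yv}(f^*))$. By Proposition 1, $R_{yv}(f^*)$ does not depend on $v$. Therefore

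$$\sum_yE_{yv}=K_v,\qquad S=\max_{y,v,v'}|E_{yv}-E_{yv'}|,\qquad \mathrm{Reg}=K_v+\sum_y\big(\max_{v'}E_{yv'}-E_{yv}\big)$$

for every $v$. All terms in the last expression are nonnegative, which gives $\max(K,S)\le\mathrm{Reg}\le K+LS$.

The scarce groups contain no blocking set. So each column has at most one scarce group. Moreover, either some column has none, or the scarce groups form exactly one row. In both cases there is a column $v_0$ such that $(y,v_0)$ is not scarce whenever some $(y,v)$ is not scarce.

If $(y,v)$ is not scarce, then $|E_{yv}-E_{yv_0}|\le S^\circ$. If it is scarce, then

$$|E_{yv}-E_{yv_0}|=\Big|K_v-K_{v_0}-\sum_{y'\ne y}(E_{y'v}-E_{y'v_0})\Big|\le JK+LS^\circ.$$

The triangle inequality gives the bound on $S$.

For log loss, put $k_{yv}=Q_v[\eta_y\log(\eta_y/f_y)-\eta_y+f_y]$. Then $k_{yv}\ge0$ and $\sum_yk_{yv}=K_v\le JK$. Since $Q_v\eta_y=p_y$, we have $E_{yv}=p_y-Q_vf_y+k_{yv}$. Hence $|S-G|\le JK$. ∎

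For log loss, $K_v=Q_v\mathrm{KL}(\eta\|f)$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$\tfrac12Q_v|f-\eta|^2\le K_v(f)\le\frac{Q_v|f-\eta|^2}{\inf_{x,y}f_y(x)}.\tag{3}$$

## D PROOFS FOR SECTION 4.2

We make the usual measurability assumptions. Minimizing (1) to within $\rho$ changes only constants.

**Proof of Proposition 3.** Choose $f^\#\in\mathcal F$ whose regret is within $\rho$ of the infimum, and put $e_0=\mathrm{Reg}(f^\#)+\rho$. Define

$$Z(f)=\sum_{y,v}\big|(\hat R_{yv}-R_{yv})(f)-(\hat R_{yv}-R_{yv})(f^\#)\big|.$$

The expectation in Definition 2 is nonincreasing in $m$, by averaging over subsamples. The bound there thus holds for all groups at their actual sizes. Splitting $\mathcal F$ into the shells $2^ie_0\le K+e_0<2^{i+1}e_0$ gives

$$\mathbb E\sup_f\frac{Z(f)}{(K(f)+e_0)^{3/4}e_0^{1/4}}\le LJ\sum_{i\ge0}\frac{\sqrt{2^{i+1}e_0\rho}}{2^{3i/4}e_0}\lesssim1.$$

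By the inequalities of Markov and Young, with the desired confidence $2Z(f)\le K(f)/2+Ce_0$ for all $f$. By Chebyshev's inequality, we may also assume $|(\hat R_{yv}-R_{yv})(f^\#)|\lesssim n_2^{-1/2}$ for all groups that are not scarce.

The empirical penalty of $f$ then differs from $S^\circ(f)$ by at most $Z(f)+Cn_2^{-1/2}$. The difference between the empirical losses of $f$ and $f^\#$ is within $Z(f)$ of $K(f)-K(f^\#)$. Optimality of $\hat f$ yields

$$K(\hat f)+S^\circ(\hat f)\le K(f^\#)+S^\circ(f^\#)+2Z(\hat f)+Cn_2^{-1/2}.$$

Absorb $K(\hat f)/2$ into the left side and apply Proposition 2. For $\tilde f$, repeat the argument with $K$ in place of $\mathrm{Reg}$ and no penalty. ∎

**Proof of (2).** For every $t>0$ we have $Q_v(f\ne f^*)\lesssim t^\alpha+K_v/t$. Optimizing over $t$ gives $P_{yv}(f\ne f^*)\lesssim e^{\alpha/(1+\alpha)}$ on $\mathcal F(e)$.

Put $a=d\log(2m)/m$, and assume $a\le1$, since otherwise (2) is trivial. For a class of sets of VC dimension at most $d$, each of probability at most $s$, the expected uniform deviation is $\lesssim\sqrt{sa}+a$ (Massart and Nédélec, 2006). Apply this to the sets $\{f\ne y=f^*\}$ and $\{f=y\ne f^*\}$. Definition 2 then holds with $\rho\asymp a^{(1+\alpha)/(2+\alpha)}$. ∎

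## E PROOFS FOR SECTION 4.3: UPPER BOUNDS

Let $\xi_k$ be independent fair signs. For an $N$-dimensional function space $\mathcal S$, expansion in an $L^2(P)$-orthonormal basis gives

$$\mathbb E\sup_{g\in\mathcal S,\ Pg^2\le e}\Big|\frac1m\sum_{k=1}^m\xi_kg(X_k)\Big|\le\sqrt{eN/m}.\tag{4}$$

**Upper bound in Proposition 5.** Let $\mathcal F$ be the logistic class and $w^*$ the true parameter. The logits are bounded, so (3) gives $P_{yv}((w-w^*)^\top X)^2\lesssim e$ on $\mathcal F(e)$. By symmetrization and contraction, the expectation in Definition 2 is at most a constant times the Rademacher average of these linear functions. This is $\lesssim\sqrt{ed/m}$ by (4), and $\lesssim m^{-1/2}$ by the norm bound. Apply Proposition 3 with $\rho\asymp\min(d/n_1,n_1^{-1/2})$. ∎

**Upper bound in Proposition 4.** Let $\varepsilon$ be the claimed upper rate. We may assume it is below a small constant, since otherwise the constant predictor $p$ suffices. In particular, $n_1$ is large. Split every group into three nearly equal parts, keeping the original set of scarce groups.

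Let $\mathcal S_j$ consist of the functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-j}$. Put $r_j=2^{-j\beta}$ and $N_j=\dim\mathcal S_j\asymp r_j^{-q}$. A Lebesgue-orthonormal basis $\Phi_j$ of $\mathcal S_j$ satisfies $|\Phi_j(x)|^2\lesssim N_j$. Taylor expansion gives $\eta^{(j)}\in\mathcal S_j^L$, with coordinates summing to one, such that $\|\eta^{(j)}-\eta\|_\infty\lesssim r_j$.

Let $j_0$ be the least $j$ with $r_j\le n_1^{-1/(2+q)}$, and let $j_1$ be the least $j\ge j_0$ with $r_j\le\varepsilon$. Then

$$N_{j_0}/n_1\asymp r_{j_0}^2\le\varepsilon,\qquad j_1-j_0\lesssim\log(1/\varepsilon)\le\log n_1.$$

Sums over $j$ run over $j_0<j\le j_1$. If this range is nonempty, then $r_{j_1}\asymp\varepsilon$.

*Step 1: the estimator.* Let

$$\mathcal C=\Big\{g\in\mathcal S_{j_0}^L:\ \sum_yg_y=1,\ g_y\ge p_y/3\Big\},$$

which contains $\eta^{(j_0)}$. On the first part of the data, minimize the unpenalized loss over $\mathcal C$ to obtain $\tilde f$.

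For each $v$, let $y(v)$ index its largest group. Averaging over the second part of that group, which has $\gtrsim n_3$ points, define

$$\hat\mu_{jv}=\text{average of }\ \frac{p_{y(v)}}{\tilde f_{y(v)}(X)}\Phi_j(X),\qquad\omega_{jv}(x)=\langle\hat\mu_{jv},\Phi_j(x)\rangle.$$

Put $\kappa=\min_yp_y/6$ and $T(u)=u\min(1,\kappa/|u|)$. Let $\mathcal U$ consist of all functions $T(\sum_{j,v}t_{jv}\omega_{jv})$, where each $t_{jv}\in(\varepsilon^{q+1}\mathbb Z)^L$ has coordinate sum zero and norm at most $1/\varepsilon$. Then $\log(2|\mathcal U|)\lesssim\log^2n_1\lesssim N_{j_0}$.

On the third part of the data, solve (1) over $\mathcal F=\mathcal C+\mathcal U$. Members of $\mathcal F$ are probability vectors with $f_y\ge p_y/6$.

*Step 2: complexity.* Condition on the first two parts. By symmetrization and contraction, it suffices to bound the Rademacher average of $\{f_y-\eta_y:f\in\mathcal F(e)\}$. By (3), these functions have second moments $\lesssim e$.

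For each $u\in\mathcal U$ such that $\mathcal F(e)$ meets $\mathcal C+u$, fix $f^u$ in the intersection. For $f$ in that intersection, write

$$f_y-\eta_y=(f_y-f^u_y)+(f^u_y-\eta_y).$$

The first term lies in $\mathcal S_{j_0}$ and is covered by (4). The second ranges over at most $|\mathcal U|$ bounded functions and is covered by Bernstein's maximal inequality. The total is $\lesssim\sqrt{eN_{j_0}/m}+N_{j_0}/m$.

Thus $\mathcal F$, and likewise $\mathcal C$, has a localized rate $\lesssim\varepsilon$. In particular, $K(\tilde f)\lesssim\varepsilon$ with probability $0.95$. By Proposition 3, it remains to find a member of $\mathcal F$ with regret $\lesssim\varepsilon$.

*Step 3: imitating one level of detail.* Condition on the pilot, and define the measure $\tilde Q_v=(\eta_{y(v)}/\tilde f_{y(v)})Q_v$. By (G1), $\mu_{jv}:=\mathbb E\hat\mu_{jv}=\tilde Q_v\Phi_j$. The weights and densities are bounded, so Bessel's inequality gives $|\mu_{jv}|\lesssim1$. For the same reason, $\mathrm{Cov}(\hat\mu_{jv})\preceq CI/n_3$. Let $\mu_j$ and $\hat\mu_j$ be the $J\times N_j$ matrices with these rows.

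Set

$$\varepsilon_j=\varepsilon\big((j-j_0)^{-2}+(j_1+1-j)^{-2}\big),\qquad b_j=\varepsilon_j/r_j.$$

Fix $y$, and let $h_j$ be the coefficient vector of $\eta_y^{(j)}-\eta_y^{(j-1)}$ in the basis $\Phi_j$, so that $|h_j|\lesssim r_j$. Define

$$t_j=(\mu_j\mu_j^\top+b_j^2I)^{-1}\mu_jh_j\in\mathbb R^J.$$

The singular value decomposition gives

$$|t_j|\le\frac{|h_j|}{2b_j}\lesssim\frac{r_j^2}{\varepsilon_j},\qquad|\mu_j^\top t_j|\le|h_j|,\qquad|\mu_j(\mu_j^\top t_j-h_j)|=b_j^2|t_j|\lesssim\varepsilon_j.$$

Also $\sum_j|t_j|\lesssim\varepsilon^{-1}\sum_jr_j^2(j-j_0)^2\lesssim1$.

The vector $t_j$ does not depend on the second part of the data. Hence the noise $\zeta_j=(\hat\mu_j-\mu_j)^\top t_j$ satisfies

$$\mathbb E|\zeta_j|^2\lesssim|t_j|^2N_j/n_3,\qquad\mathbb E|\mu_j\zeta_j|^2\lesssim|t_j|^2/n_3.$$

*Step 4: summing the levels.* Let $U_y=\sum_j\langle\hat\mu_j^\top t_j,\Phi_j\rangle$ and $\Delta=\eta^{(j_1)}-\eta^{(j_0)}$. Step 3 and $n_3\ge n_2$ give

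$$\mathbb E|\tilde Q_v(U-\Delta)|\lesssim\varepsilon+n_3^{-1/2}\lesssim\varepsilon,\qquad\mathbb E\|U\|_{L^2(dx)}\lesssim r_{j_0}+\sum_j\frac{r_j^{2-q/2}}{\varepsilon_j\sqrt{n_3}}.$$

The last sum is $\lesssim\sqrt\varepsilon$ in every case:

- If $q<4$, it is $\lesssim(r_{j_0}^2/\varepsilon)\sqrt{N_{j_0}/n_3}\lesssim r_{j_0}$.
- If $q>4$, it is $\lesssim\varepsilon^{1-q/2}/\sqrt{n_3}$, and $n_3\ge\varepsilon^{1-q}$.
- If $q=4$, it is $\lesssim\log^3n_3/(\varepsilon\sqrt{n_3})$, and $\varepsilon\ge n_3^{-1/3}\log^2n_3$.

So, with probability $0.95$,

$$\|U\|_{L^2(dx)}^2\lesssim\varepsilon,\qquad\max_v|\tilde Q_v(U-\Delta)|\lesssim\varepsilon.\tag{5}$$

The coefficients $t_j$ are linear in $h_j$, so they sum to zero over $y$. They are also bounded by a constant. Round them to the grid while keeping these sums zero. Since $\|\omega_{jv}\|_\infty\lesssim N_j$, this changes $U$ uniformly by $\lesssim\varepsilon^{q+1}\sum_jN_j\lesssim\varepsilon$. Thus (5) still holds, and $f^\#=\eta^{(j_0)}+T(U)$ belongs to $\mathcal F$.

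*Step 5: regret of $f^\#$.* By (3) and (5), $K(f^\#)\lesssim\varepsilon$. Next,

$$Q_v(f^\#-\eta)=Q_v(T(U)-U)+\tilde Q_v(U-\Delta)+(Q_v-\tilde Q_v)(U-\Delta)+Q_v(\eta^{(j_1)}-\eta).$$

Each of the four terms is $O(\varepsilon)$. For the first, use $|T(u)-u|\le|u|^2/\kappa$. The second is covered by (5). By Cauchy–Schwarz, the third is

$$\lesssim\big(Q_v|\tilde f-\eta|^2\big)^{1/2}\big(Q_v|U-\Delta|^2\big)^{1/2}\lesssim\varepsilon.$$

The fourth is $\lesssim r_{j_1}\le\varepsilon$.

Since $Q_v\eta=p$ for every $v$, we get $G(f^\#)\lesssim\varepsilon$. Proposition 2 gives $\mathrm{Reg}(f^\#)\lesssim\varepsilon$. Proposition 3, at confidence $0.95$, completes the proof. ∎

## F PROOFS FOR SECTION 4.3: LOWER BOUNDS

We prove each term separately, after describing the shared tools.

### F.1 Tools

**Separating the columns.** Suppose each column is specified on its own copy of $[0,1]^D$, with densities at most $16^D$. Suppose also that its posterior $\eta^v$ extends to $\mathbb R^D$, with coordinates summing to one and with $\eta^v-p$ sufficiently small in $C^\beta$.

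Shrink the copies to side $1/(2J)$ and place them apart in the unit cube. Set $\eta=p+\sum_v\chi_v(\eta^v-p)$, where the $\chi_v$ are smooth cutoffs with disjoint supports, each equal to one on its own copy. Then (G1) and the regularity conditions of the smooth model hold. Condition (G2) holds whenever the columns have the same posterior law.

**Passing to the logistic model.** Suppose $\eta$ is a function of a feature vector $x(X)$ that is the same for all candidate instances. Replacing $X$ by $x(X)$ preserves each of (G1) and (G2). A learner using $x(X)$ is also a learner using $X$, so lower bounds transfer.

**Sign patterns.** Let $1/h$ be an integer and $M=h^{-D}$. Fix four disjoint closed cubes $C_{e,s}\subset(0,1)^{D-1}$ of side $1/16$, indexed by $e\in\{0,1\}$ and $s\in\{\pm1\}$. For a cell $i=(i_1,i')\in\{0,\dots,1/h-1\}^D$, define

$$\Omega_{i,s}=[i_1h,(i_1+1)h)\times h\,(i'+C_{i_1\bmod2,\,s}).$$

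Let $\lambda$ be uniform on the union of these boxes. Its density is $16^{D-1}/2$. Under $\lambda$, the cell $i$ is uniform, $x_1$ is uniform on $[0,1]$, and $s$ is a fair sign independent of $(i,x_1)$.

For $\theta\in\{\pm1\}^M$, put $z_\theta=\theta_is$ on $\Omega_{i,s}$. This is again a fair sign independent of $x_1$. Distinct boxes are at distance $\gtrsim h$, so $z_\theta$ extends to $\mathbb R^D$ with $C^\beta$ norm $\lesssim h^{-\beta}$. For small $r$, we can therefore make $rz_\theta$ small in $C^\beta$ while taking $M\asymp r^{-q}$.

**Lemma F1.** *Let $\theta$ be uniform. Suppose the observations are independent given $\theta$, and the density of each at a point of cell $i$ depends on $\theta$ only through $\theta_i$. Suppose that flipping any one sign changes their laws by squared Hellinger distances summing to at most $\gamma$. Then, for any data-dependent function $W$, with probability at least $1/2$,*

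$$\big(\lambda(z_\theta W)\big)^2\le2(\gamma+1/M)\,\lambda(W^2).$$

*Proof.* The likelihood factors over cells, so the signs are independent given the data. Let $m_i$ be their posterior means, and let $g_\pm$ be the data densities given $\theta_i=\pm1$. Convexity and subadditivity of squared Hellinger distance give

$$\mathbb Em_i^2=\int\frac{(g_+-g_-)^2}{2(g_++g_-)}\le\int(\sqrt{g_+}-\sqrt{g_-})^2\le\gamma.$$

Write $\lambda(z_\theta W)=\sum_i\theta_iW_i$, where $W_i=\lambda(\mathbf 1_{\text{cell }i}\,sW)$. By Cauchy–Schwarz, $\sum_iW_i^2\le\lambda(W^2)/M$. The conditional second moment of the sum is thus at most $(1+\sum_im_i^2)\lambda(W^2)/M$. Divide by $\lambda(W^2)$, with $0/0=0$, and apply Markov's inequality. ∎

**Lemma F2.** *Let $P^0$ satisfy the graph, with posterior $\eta$. For small $\delta>0$, let $P^\delta$ differ from it only in groups of size at most $m$, with $|dP^\delta_{yv}/dP^0_{yv}-1|\lesssim\delta$. Suppose that, for some $y,v,v'$,*

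$$|R^\delta_{yv}(\eta)-R^\delta_{yv'}(\eta)|\gtrsim\delta.$$

*Then there are $c,c'>0$ such that, for $\delta=c'm^{-1/2}$, no learner attains both $\{K\le c,\ S\le c\delta\}$ with probability $3/4$ under $P^0$ and $\{S\le c\delta\}$ with probability $3/4$ under $P^\delta$.*

*Proof.* Put $u=\log(\eta_y/f_y)$. Under $P^0$, Appendix C gives

$$p_yP^0_{yv}(u-1+e^{-u})=k_{yv}\le JK.$$

Since $u-1+e^{-u}\gtrsim\min(u^2,|u|)$, we obtain $P^0_{yv}|u|\lesssim\sqrt K+K$, and likewise for $v'$.

Consider the change in $R_{yv}-R_{yv'}$ from $P^0$ to $P^\delta$. For $\eta$ it has magnitude $\gtrsim\delta$. For $f$ it differs from this by $\lesssim\delta(\sqrt K+K)$. The two sets of successful outputs are therefore disjoint when $c$ is small.

The squared Hellinger distance between the data laws is $\lesssim m\delta^2$. For small $c'$, their total variation distance is at most $1/4$, so both sets cannot have probability $3/4$. ∎

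### F.2 The smallest group

Let $(y_0,v_0)$ have size $n_1$. In column $v_0$, set

$$P_{y_0v_0}=(1+rz_\theta)\lambda,\qquad P_{yv_0}=\lambda\quad(y\ne y_0).\tag{6}$$

In every other column use the same laws with $\theta\equiv1$, and separate the columns. The posterior is $c_0+c_1z_\theta$ for fixed vectors with $|c_0-p|\lesssim r$ and $|c_1|\asymp c_{1,y_0}\asymp r$. Its law does not depend on $\theta$, so (G2) holds.

Only one group depends on $\theta$, so $\gamma\lesssim n_1r^2/M$. Suppose $M\ge8$ and $\gamma\le1/8$. Apply Lemma F1 to $W=\hat f_{y_0}-c_{0,y_0}$ on column $v_0$. With probability at least $1/2$, the squared cosine between $W$ and $z_\theta$ is at most $1/2$. On that event, (3) gives

$$\mathrm{Reg}(\hat f)\ge K(\hat f)\gtrsim\lambda\big((W-c_{1,y_0}z_\theta)^2\big)\gtrsim r^2.$$

In the smooth model, take $r=cn_1^{-1/(2+q)}$ and $M\asymp r^{-q}$, with $c$ small.

In the logistic model, let $(i,s)$ be uniform on $\{1,\dots,M\}\times\{\pm1\}$, which is all that Lemma F1 uses. Take $M=\min(d-2,8\lceil\sqrt{n_1}\rceil)$ and $r^2=cM/n_1$. Use the features $(1,se_i,0)/\sqrt2$ in column $v_0$ and $(1,0,s)/\sqrt2$ elsewhere. The logit $\pm\log(1+rz_\theta)$ is linear in these features, with $|w|^2\lesssim Mr^2\lesssim c$. For small $c$ the instance belongs to the model, and $r^2\asymp\min(d/n_1,n_1^{-1/2})$.

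### F.3 Blocking sets

Take a blocking set whose groups all have size at most $n_2$. Define a matrix $\Gamma$ supported on it, with entries $+1,-1$ in case (a) and all entries $1$ in case (b). Its column sums are equal, and some row $y$ is not constant.

Let $\mu$ be uniform on

$$\mathbb T=\Big\{\phi\in(\mathbb R/2\pi\mathbb Z)^L:\ \sum_{y'}\phi_{y'}=\pi/2\Big\}.$$

We parametrize $\mathbb T$ by $L-1$ coordinates of the unit cube and leave any remaining coordinates uniform. For a small fixed $a>0$, define

$$P^\delta_{y'v}=\big(1+a\cos(\phi_{y'}+\delta\Gamma_{y'v})\big)\mu,$$

and separate the columns. These are probability measures because each angle is uniform.

In column $v$, all densities are fixed functions of $\phi+\delta\Gamma_{\cdot v}$. Under $\mu$, this point is uniform on the torus whose angles sum to $\pi/2+\delta\sum_{y'}\Gamma_{y'v}$. That torus is the same for every $v$. Hence (G2) holds for every $\delta$.

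At $\delta=0$, the posterior is $\eta_y=p_y(1+a\cos\phi_y)/\Sigma$, where $\Sigma=1+a\sum_{y'}p_{y'}\cos\phi_{y'}$. Taylor expansion in $\delta$ gives

$$R^\delta_{yv}(\eta)=R^0_{yv}(\eta)-a\delta\,\Gamma_{yv}I_y+O(\delta^2),\qquad I_y=\int\sin\phi_y\log\Sigma\,d\mu.$$

The numerator of $\eta_y$ contributes nothing, because it is even in $\phi_y$.

To show that $I_y\ne0$, expand $\log\Sigma$ in powers of $a$. A character $e^{\mathrm ik\cdot\phi}$ has nonzero integral over $\mathbb T$ only if $k$ is a multiple of $(1,\dots,1)$. The zero frequency is absent, since the integrand is odd in $\phi_y$. The frequencies $\pm(1,\dots,1)$ first occur at order $a^{L-1}$, and at that order only through $\sin\phi_y\prod_{y'\ne y}\cos\phi_{y'}$. This product has integral $2^{1-L}$. Therefore

$$|I_y|=a^{L-1}(L-2)!\,2^{1-L}\prod_{y'\ne y}p_{y'}+O(a^L)>0$$

for small $a$. Lemma F2 applies with $m=n_2$, and Proposition 2 gives $\varepsilon^*\gtrsim n_2^{-1/2}$.

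For the logistic model, use as features the logits of the two instances, divided by $A$. The feature vector lies in the unit ball for small $a$, and the two parameters are $Ae_1$ and $Ae_2$.

### F.4 The whole sample

Here all columns share one support. Let $\psi(u)=4\cos^2(2\pi(u-\frac12))$ on $[\frac14,\frac34]$, and zero elsewhere. This is a probability density with mean $1/2$, and $\sqrt\psi$ is Lipschitz. Put $\nu_1=1$, $\nu_2=-1$, and $\nu_v=0$ otherwise. For small $r$ and a small fixed $a$, define

$$u=x_1+rz_\theta,\qquad Q_v=\psi(u)\big(1+\nu_vz_\theta/2\big)\lambda,\qquad\eta=p+a(u-\tfrac12)(e_1-e_2),$$

and set $P_{yv}=\eta_yQ_v/p_y$.

Under $\lambda$, the pair $(u,z_\theta)$ has density $1/2$ on $[\frac14,\frac34]\times\{\pm1\}$. So $u$ has density $\psi$ under every $Q_v$. Thus the $P_{yv}$ are probability measures, (G2) holds, and the instance belongs to the smooth model with $M\asymp r^{-q}$.

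Given the learner's output, put $g=\hat f_1-p_1-a(x_1-\frac12)$, so that $\hat f_1=\eta_1-arz_\theta+g$. Then

$$(Q_1-Q_2)\hat f_1=-ar+\lambda\big(\psi(u)z_\theta g\big).$$

The average of the $Q_v$ is $\psi(u)\lambda$, so (3) gives $\lambda(\psi(u)g^2)\lesssim K+r^2$.

Let $W=\psi(x_1)g$, which depends on $\theta$ only through the data. We have $|g|\le2$ and $|\psi(u)-\psi(x_1)|\lesssim r\sqrt{\psi(u)}+r^2$. Hence

$$\|\psi(u)g-W\|_{L^2(\lambda)}\lesssim r(\sqrt K+r),\qquad\|W\|_{L^2(\lambda)}\lesssim\sqrt K+r.$$

By Lemma F1, with probability at least $1/2$,

$$r\lesssim G+(\sqrt K+r)\big(r+\sqrt{\gamma+1/M}\big).$$

Suppose $\gamma+1/M\lesssim r$. If $\mathrm{Reg}\le cr$, Proposition 2 makes the right side $\lesssim(\sqrt c+\sqrt r)\,r$. This is impossible for small $c$ and $r$. We have shown that

$$\gamma+1/M\lesssim r\quad\Longrightarrow\quad\mathrm{Reg}(\hat f)\gtrsim r\ \text{ with probability at least }1/2.\tag{7}$$

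All densities relative to $\lambda$ are bounded, and a flip changes only one cell. Hence $\gamma+1/M\lesssim n/M\asymp nr^q$. For $q>4$, take $r$ to be a small multiple of $n^{-1/(q-1)}$ in (7). This completes the proofs of Propositions 4 and 5. ∎

## G PROOFS FOR SECTION 4.4

**Proof of Proposition 6.** Let $P^0$ be construction (6) with one cell, $\theta=1$, and a small fixed $r$. Obtain $P^\delta$ by replacing $r$ with $r+\delta$ in column $v_0$ only. Both instances satisfy (G1), and they differ only in the smallest group.

The risk of the original posterior in that group changes by $-\delta\lambda(z\log\eta_{y_0})$, which has magnitude $\asymp\delta$. Its other risks do not change. Lemma F2 with $m=n_1$ gives the impossibility statement.

Under $P^0$, the posterior has $S=K=0$. Under $P^\delta$, flip $z$ in column $v_0$ whenever $x_1<\delta/(2(r+\delta))$, and then apply the original posterior. In each group, the flipped sign has the law that $z$ had under $P^0$, so $S=0$. Outside a set of mass $O(\delta)$, this predictor is within $O(\delta)$ of the new posterior. Hence $K\lesssim\delta$ by (3).

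For the logistic model, use as features the logits of the two posteriors and of this predictor, divided by $A$. ∎

**Proof of Proposition 7.** A sample of size $m$ from $P^\circ$ can be simulated from a table whose entries all equal $m$. Section F.3 therefore gives the term $m^{-1/2}$, which dominates when $q\le1$.

For $q>1$, use the construction of Section F.4. Under $P^\circ$, the pair $(X,Y)$ has density $\eta_y\psi(u)$ relative to $\lambda$ and counting measure. Its square root is Lipschitz in $u$. Flipping a sign changes $u$ by $2r$ on one cell, so $\gamma\lesssim mr^2/M\asymp mr^{2+q}$. Also $1/M\asymp r^q\le r$. Taking $r$ to be a small multiple of $m^{-1/(1+q)}$ in (7) finishes the proof. ∎
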